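# Approximate Equilibria with Horizon-Independent Support in Traceable Layered Graph Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a layered graph security game, a defender and an attacker each choose a path through time, and the attacker collects the value of its target unless it is intercepted. These games are NP-hard to solve, yet computed equilibria use very few paths. We prove a sparsity theorem for *traceable* games. In these, interception means being at the same place, the attacker is exposed during a single interval of time, and the defender's graph contains every move the attacker can make while exposed. If layers have at most $w$ vertices and target values lie in $[0,1]$, each player has an $\epsilon$-optimal strategy supported on $K(w,\epsilon)$ paths. The bound is independent of the number of layers and of how the edges change between them. For fixed $w$ and $\epsilon$, this yields an $\epsilon$-equilibrium in time linear in the horizon. Our bound on $K$ is a tower of exponentials, and we show that $K$ must be at least exponential in $w$. Sparsity fails if either the single-interval condition or the condition on the defender's graph is dropped. Traceable games remain NP-hard to solve exactly at width six, and to approximate at unbounded width.

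## 1 Introduction

Many security problems ask a patrol to find an intruder who is also on the move. Černý et al. [2024] model such problems as *Layered Graph Security Games* (LGSGs), in which both players select paths in layered directed graphs. Their main case is that of binary utilities, where one interception ends the attack. They show that equilibria and best responses are then NP-hard to compute. Their double oracle solver nevertheless handles large instances, and the equilibria it finds have small supports. They suggest that the cost of solving a game is governed by its structure more than by its size.

We ask whether structure alone can force small supports. The standard sampling argument gives $\epsilon$-optimal strategies on $O(L\log w/\epsilon^2)$ paths when there are $L$ layers of width $w$. This bound grows with the horizon, and searching over supports of that size takes exponential time. We remove the dependence on $L$ for a class that we call *traceable*. It includes the pursuit-evasion, anti-terrorism and logistical interdiction models of Černý et al. whenever capture requires contact and every road open to the attacker is open to the defender.

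We make four contributions, with target values normalized to $[0,1]$. (i) In every traceable game of width $w$, each player has a set of $K(w,\epsilon)$ paths that supports an $\epsilon$-optimal strategy, and one set serves for all target values (Section 4.1). (ii) For these games we compute an $\epsilon$-equilibrium deterministically in $f(w,\epsilon)\cdot L$ operations (Section 4.2). To our knowledge, this is the first approximation scheme for binary utilities over an unbounded horizon. (iii) Bounded width alone does not suffice, since some games of constant width need $\Omega(\sqrt L)$ paths. Even traceable games can need a number of paths exponential in the width (Section 5.1). (iv) For traceable games, approximating the value is NP-hard when the width is unbounded, and computing it exactly is NP-hard at width six (Section 5.2). We also give a six-path counterexample to the conjecture of Černý et al. on Markovian equilibria (Example 1).

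The bounds we obtain on $K$ and $f$ are towers of exponentials, so they do not predict practical running times.

## 2 Related Work

**Interdiction and patrolling games** are best understood when only one player moves. A defender who inspects one edge can be optimized by network flows [Washburn and Wood, 1995], and in the games of Alpern et al. [2011] the attacker stays at one site. When both players move, solvers rely on strategy generation with integer programs or heuristics [Zhang et al., 2017; Černý et al., 2024; Samanta et al., 2026]. In general zero-sum games, double oracle can take exponentially many iterations [Zhang and Sandholm, 2024].

**Sparse strategies** exist in every bounded zero-sum game, with support logarithmic in the number of opposing strategies [Althöfer, 1994; Lipton and Young, 1994]. McCarthy et al. [2018] and Afiouni et al. [2025] study the computation of good strategies with a prescribed support size. The latter observe that a handful of paths often recovers most of the value of an LGSG. The strategies we construct are not samples from an equilibrium. They are assembled by moving and copying pieces of paths.

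**Factorization forests** [Simon, 1990] decompose a long product in a finite monoid into boundedly many levels. They have been used to decide whether the value equals one in classes of probabilistic automata [Fijalkow et al., 2012] and half-blind games [Kelmendi and Gimbert, 2016]. We use them to approximate arbitrary values when both players randomize. We also borrow random shifting from Baker [1994]. The inequality defining our sparsifiers resembles the comparison of information structures by pairs of garblings [Pęski, 2008].

## 3 Traceable Layered Graph Security Games

Player $i\in\{a,d\}$ has a directed graph $\mathcal G_i$ with layers $\mathcal V_i^1,\dots,\mathcal V_i^L$, where $L\ge2$. Each edge leads from one layer to the next, and the first layer consists of a source. The *width* is $\max_{i,\ell}|\mathcal V_i^\ell|$. Edges may vary arbitrarily from layer to layer.

**Strategies and utilities.** A pure strategy is a path $p_i$ from the source to layer $L$, and $p_i(\ell)$ is its vertex in layer $\ell$. Each player has at least one path. Targets have values $r:\mathcal V_a^L\to[0,1]$. The game is zero-sum, with attacker utility

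$$u(p_d,p_a)=r(p_a(L))\cdot\mathbf 1[\,p_d\text{ does not interdict }p_a\,].$$

**Definition 1.** A game is *traceable* if there is a set of *exposed* attacker vertices, each with a *location* $\lambda(v)$ among the defender vertices of the same layer, such that:

- **(T1)** $p_d$ interdicts $p_a$ exactly when $\lambda(p_a(\ell))=p_d(\ell)$ for some exposed $p_a(\ell)$. We then say that the paths *meet*.
- **(T2)** The exposed vertices of each attacker path are consecutive.
- **(T3)** If $(v,v')$ is an attacker edge with both ends exposed, then $(\lambda(v),\lambda(v'))$ is a defender edge.

The map $\lambda$ is part of the input and need not be injective. Neither player observes the other, so (T3) concerns only the defender's mobility.

### 3.1 Approximate Equilibrium

A mixed strategy is *$\epsilon$-optimal* if its worst-case payoff is within $\epsilon$ of the value of the game. A pair $(x_d,x_a)$ is an *$\epsilon$-equilibrium* if

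$$\max_{p_a}u(x_d,p_a)-\min_{p_d}u(p_d,x_a)\le\epsilon.$$

A strategy is *Markovian* if the distribution of its next edge depends only on its current vertex. Černý et al. conjecture that a Markovian equilibrium exists when the players share a graph, all targets are worth one, and interdiction means sharing an edge. This is false.

**Example 1.** Join a source to $a_1,a_2,a_3$, and join $b_1,b_2,b_3$ to a single target. Between them put the edges

$$a_1,a_2\to h\to b_1,b_2,\qquad a_1\to h'\to b_3,\qquad a_3\to h''\to b_1.$$

Write $ij$ for the path through $a_i$ and $b_j$. Two paths share an edge exactly when they agree in the first or the second index.

A defender who mixes uniformly over $11,12,21$ interdicts every path with probability at least $2/3$. An attacker who mixes uniformly over $13,31,22$ is interdicted with probability $2/3$ by each of $11,12,21$, and with probability $1/3$ by each other path. So an optimal defender uses only $11,12,21$. To guard against $13,31,22$, it must give every two of these total probability at least $2/3$, which forces the uniform mixture. But a Markovian strategy that plays $12$ and $21$ also plays $22$.

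### 3.2 Applications

Suppose the players move on a physical map with vertex set $\mathsf V$ and may wait in place. Assume that, at every time, each road open to the attacker is open to the defender. The players may have different starting points.

**Pursuit-evasion.** With capture at a shared vertex, expose everything but the source. The game is traceable and has width at most $|\mathsf V|$. Capture on a shared layered edge reduces to this case by treating edges as vertices, which at most squares the width.

**Anti-terrorism.** The attacker's vertex also records its progress in setting up a device, and $\lambda$ forgets this counter. Vertices after detonation are unexposed. The width is at most $|\mathsf V|(T_{\rm setup}+2)$. One more unexposed vertex per layer lets the attacker choose when to enter the map.

**Logistical interdiction and persistent threats.** After exiting, the attacker enters an unexposed sink that records its reward. Round the normalized rewards down to multiples of $\epsilon$ and merge sinks of equal value. This changes utilities by at most $\epsilon$ and leaves width at most $|\mathsf V|+1+1/\epsilon$.

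The assumption on roads holds in the Manhattan and Bakhmut instances of Černý et al. It can fail in their grid instances where roads are deleted independently for the two players.

## 4 Computing Sparse Equilibria in Traceable LGSGs

### 4.1 Supports That Do Not Grow with the Horizon

**Theorem 1.** *There is a computable function $K(w,\epsilon)$ with the following property. In every traceable game of width at most $w$, and for every $\epsilon>0$, each player has a set of at most $K(w,\epsilon)$ paths that supports an $\epsilon$-optimal strategy for every choice of target values in $[0,1]$.*

We prove a statement about pairs of paths that is better suited to induction. A *segment* is an interval of layers, and consecutive segments share a boundary layer. A *route* on a segment is a path in a player's graph from the segment's first layer to its last. Call the player whose strategy we wish to simplify the *owner*, and the other the *rival*. For an owner route $p$ and a rival route $q$, let $W(p,q)\in\{0,1\}$ indicate that the owner wins. The defender wins if the routes meet, and the attacker wins otherwise.

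**Definition 2.** A *$(K,\epsilon)$-sparsifier* of a segment consists of a randomized map $\alpha$ on owner routes and a randomized map $\beta$ on rival routes. Both maps preserve the two endpoints. All outputs of $\alpha$ lie in one set of at most $K$ routes, its *range*. For all $p$ and $q$,

$$\mathbb E\,W(\alpha p,q)\ \ge\ \mathbb E\,W(p,\beta q)-\epsilon. \tag{1}$$

Thus any way to exploit the simplified route translates into a way to exploit the original, and the translation does not depend on $p$.

**Proposition 1.** *For a computable function $K$, every segment of a traceable game of width at most $w$ has a $(K(w,\epsilon),\epsilon)$-sparsifier, for either owner.*

Here and below we first delete all attacker vertices and edges that lie on no full path. This does not change the game.

*Proof of Theorem 1.* Apply Proposition 1 to the whole game, and let $x$ be optimal for the owner. Both maps preserve the attacker's target, so we may multiply (1) by its value. If the owner is the attacker, averaging over $x$ gives $u(q,\alpha x)\ge u(\beta q,x)-\epsilon$ for every $q$. If the owner is the defender, it gives $u(\alpha x,q)\le u(x,\beta q)+\epsilon$. In both cases $\alpha x$ is $\epsilon$-optimal. It is supported on the range of $\alpha$, which does not depend on $r$. ∎

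Proposition 1 is proved in the appendix. Factorization forests reduce it to a long sequence of blocks that all have the same reachability pattern. There, each player stays in a class of mutually reachable vertices, apart from boundedly many transitions.

Traceability then has two consequences. First, two players who stay in their classes either cannot meet, or can be made to meet with high probability. Second, outside the latter case, at most one transition of a player can come into contact with a given class of the opponent. We can therefore move a player's transitions into one small part of the sequence. The opponent answers by copying its behavior in that part to all places of the same type.

### 4.2 A Linear-Time Approximation Scheme

A *$k$-uniform* strategy is the uniform distribution on a list of $k$ paths, with repetitions allowed.

> **Algorithm 1.** For $k=1,2,\dots$, compute for each player a $k$-uniform strategy with the best worst-case payoff. Return the first pair whose equilibrium gap is at most $\epsilon$.

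**Theorem 2.** *On traceable games of width at most $w$ with target values in $[0,1]$, Algorithm 1 can be implemented to return an $\epsilon$-equilibrium in $f(w,\epsilon)\cdot L$ operations, for a computable function $f$.*

*Proof.* Let $K=K(w,\epsilon/4)$. Rounding a distribution on $K$ paths to a $k$-uniform one changes payoffs by at most $K/k$. By Theorem 1, the algorithm stops by $k=\lceil4K/\epsilon\rceil$.

Fix $k$ and a player. Summarize $k$ path prefixes ending in layer $\ell$ by their endpoints $v_1,\dots,v_k$ and a set $\Omega$. A pair $(z,H)$ belongs to $\Omega$ if some opposing prefix ends at $z$ and meets exactly the prefixes indexed by $H\subseteq[k]$. There are at most $w^k2^{w2^k}$ summaries. A summary and a choice of $k$ next vertices determine the next summary, so one forward pass finds all attainable summaries.

In the last layer, the worst-case utility is

$$\min_{(z,H)\in\Omega}\frac1k\sum_{j\notin H}r(v_j)\qquad\text{or}\qquad\max_{(z,H)\in\Omega}r(z)\Bigl(1-\frac{|H|}k\Bigr)$$

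for an attacker or a defender strategy, respectively. Choose the best summary and recover its paths through back pointers. ∎

The algorithm never constructs a sparsifier and need not know $K$. It certifies the gap of the pair that it returns.

## 5 Limits of Sparsity and Tractability

The proofs for this section are in Appendix A.5. All the constructions have unit target values.

### 5.1 Lower Bounds on Support

Neither (T2) nor (T3) can be removed from Theorem 1.

**Proposition 2.** *For every $m\ge2$ there is a game of width at most $5$ with $O(m^2)$ layers in which, for $\epsilon<1/4$, every $\epsilon$-optimal strategy of either player uses at least $m$ paths. The game can be presented so as to satisfy (T1) and (T2), or so as to satisfy (T1) and (T3). It has a Markovian exact equilibrium.*

The last sentence shows that small support does not follow from small memory. The next result shows that $K$ cannot be polynomial in the width.

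**Proposition 3.** *For every $d\ge1$ and $0<\epsilon<1/2$ there is a traceable game of width $3d$ in which every $\epsilon$-optimal attacker strategy uses at least $(2\epsilon)^{-d}$ paths.*

### 5.2 Hardness

Both parameters in Theorem 2 are needed for polynomial time, unless P = NP.

**Proposition 4.** *For traceable games, it is NP-hard (i) to distinguish value $0$ from value at least $1/10$ when the width is unrestricted, and (ii) to compute the exact value when the width is $6$.*

## 6 Conclusion

In traceable games, the number of paths needed for near-optimal play is bounded in terms of the width and the accuracy alone. For fixed width and accuracy, the cost of finding those paths is linear in the horizon. The true growth of $K$, between our exponential lower bound and our tower upper bound, remains open. So does the existence of an approximation scheme for bounded-width games that satisfy only (T1). By Proposition 2, such a scheme could not rely on bounded supports.

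## A Proofs

Sections A.1–A.4 prove Proposition 1. Fix the owner, and assume without loss of generality that $w\ge2$ and $\epsilon<1$.

### A.1 Concatenation

**Lemma 1.** *Divide a segment into consecutive pieces, with endpoint-preserving randomized maps $\alpha_j,\beta_j$ on piece $j$. Let $\alpha,\beta$ apply these maps independently to the pieces. If the restrictions of $p,q$ to each piece $j$ satisfy (1) with error $\epsilon_j\ge0$, then $p,q$ satisfy (1) with error $\sum_j\epsilon_j$. In particular, $(K_j,\epsilon_j)$-sparsifiers combine into a $(\prod_jK_j,\sum_j\epsilon_j)$-sparsifier.*

*Proof.* On each side of (1), the probability of no meeting is a product over the pieces. If $a_j,b_j\in[0,1]$ and $a_j\ge b_j-\epsilon_j$, then telescoping gives $\prod a_j\ge\prod b_j-\sum\epsilon_j$. Take the $a_j$ from the left side of (1) if the owner is the attacker, and from the right side otherwise. ∎

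### A.2 Games on Words

We first treat an abstract game. Each player has a partially ordered set of at most $n$ *classes*. Certain pairs of classes, one from each player, are *linked*.

A *letter* gives each player a finite set of *moves* and specifies which pairs of opposing moves *meet*. Each move has an entry class and an exit class, with entry $\le$ exit. It is *idle* if the two are equal and *active* otherwise. A move *touches* an opposing class $F$ if it meets some idle move of class $F$ in its letter.

A *plan* on a word of length $m$ chooses a move at each position, with each exit class equal to the next entry class. It therefore has a class at each of $m+1$ *junctions*, and it has fewer than $n$ active moves. A plan is idle if all its moves are. Two opposing plans *clash* if their classes are linked at some junction or their moves meet at some position.

Definition 2 and Lemma 1 apply to words, with plans as routes, first and last classes as endpoints, and clashes as meetings. Call a word *tame* if:

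- **(W1)** each of its letters gives each player an idle move in every class;
- **(W2)** two idle moves meet only if their classes are linked;
- **(W3)** any plan whose moves at two different positions touch the same class $F$ visits a class linked with $F$.

A factor, meaning a contiguous subword, of a tame word is tame. Indeed, its plans extend by idle moves without visiting new classes.

**Lemma 2.** *Let $U,V$ be factors of a tame word with $t$ distinct letters. Suppose $V=V_1\cdots V_{s+n}$, where each $V_j$ contains all $t$ letters. Each player has a randomized map $\mathrm{pack}_{U\to V}$ from plans on $U$ to plans on $V$, and a randomized map $\mathrm{copy}_{V\to U}$ from idle plans on $V$ to idle plans on $U$. Both preserve first and last classes. For any plan $p$ on $U$ and any opposing idle plan $q$ on $V$,*

$$\bigl|\Pr[\mathrm{pack}(p)\text{ clashes with }q]-\Pr[p\text{ clashes with }\mathrm{copy}(q)]\bigr|\le n/s.$$

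*For a player with at most $k$ moves per letter, the two ranges have sizes at most $ns(tk+1)^n$ and $nk^t$.*

*Proof.* Mark one occurrence of each letter in each $V_j$. Fix a default idle move for each letter and class.

To pack $p$, draw $J$ uniformly from $\{0,\dots,s-1\}$. Play the $i$-th active move of $p$ at the marked occurrence of its letter in $V_{J+i}$. Fill all other positions with default idle moves.

To copy $q$, draw $J'$ uniformly from $\{1,\dots,s\}$. At every occurrence of a letter in $U$, play the move that $q$ makes at the marked occurrence of that letter in $V_{J'}$.

A packed plan is determined by its first class, $J$, and its list of active moves. A copied plan is determined by its class and one move per letter. This bounds the ranges.

Let $F$ be the class of $q$. The plans $p$ and $\mathrm{pack}(p)$ visit the same classes. If one of these is linked with $F$, both probabilities equal one.

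Otherwise, by (W2), a clash on either side requires an active move of $p$ that touches $F$. By (W3), there is at most one such move. If there is none, both probabilities are zero. If it is the $i$-th active move, each side is the probability that this move meets the move of $q$ at the corresponding marked position of $V_j$. On one side $j$ is uniform on $\{i,\dots,i+s-1\}$, and on the other it is uniform on $\{1,\dots,s\}$. These distributions have total variation distance at most $n/s$. ∎

**Lemma 3.** *A tame word with at most $t$ distinct letters and at most $k$ owner moves per letter has a $(K,\epsilon)$-sparsifier, where $K$ is a computable function of $n,k,t,\epsilon$.*

*Proof.* We use induction on $t$, for all $\epsilon$ at once. Identity maps handle the empty word and words of length one. Suppose the word has exactly $t\ge1$ distinct letters.

Repeatedly cut off the shortest prefix containing all $t$ letters, and call it a *chunk*. The final remainder has fewer than $t$ distinct letters, and so does each chunk without its last position. Induction and Lemma 1 give the following.

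> $(\ast)$ A factor made of at most $c$ chunks, and possibly the remainder, has a sparsifier with error $\epsilon/4$ and range bounded in terms of $c,n,k,t,\epsilon$.

Let $s=\lceil10n/\epsilon\rceil$. Group the chunks, $s+n$ at a time, into *zones* $Z_1,\dots,Z_g$, leaving fewer than $s+n$ chunks over. If $g<3s$, use $(\ast)$. Otherwise, for $j\in[s]$, put

$$A=Z_j,\qquad Z=Z_{s+j},\qquad B=Z_{g+1-j}.$$

These zones are distinct and occur in this order. Use $(\ast)$ on the prefix before $A$ and on the suffix after $B$. Write what lies between the prefix and the suffix in two ways:

$$A\,U\,B=U'\,Z\,U''.$$

For an owner plan $p$ that is idle on $A$ and on $B$, and a rival plan $q$ that is idle on $Z$, define

$$\begin{aligned}
\alpha_jp&=\mathrm{copy}_{A\to U'}(p|_A)\cdot\mathrm{pack}_{U\to Z}(p|_U)\cdot\mathrm{copy}_{B\to U''}(p|_B),\\
\beta_jq&=\mathrm{pack}_{U'\to A}(q|_{U'})\cdot\mathrm{copy}_{Z\to U}(q|_Z)\cdot\mathrm{pack}_{U''\to B}(q|_{U''}).
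\end{aligned}$$

The three maps in each line use independent randomness. The pieces fit together because first and last classes are preserved. Send every other plan to a fixed plan with the same first and last classes.

For $p,q$ as above, the probability that $\alpha_jp$ does not clash with $q$ is a product of three factors. So is the probability that $p$ does not clash with $\beta_jq$. By Lemma 2, corresponding factors differ by at most $n/s$. Including the prefix and suffix, (1) holds for this pair with error $3n/s+\epsilon/2$.

Now let $\alpha$ and $\beta$ choose $j$ uniformly. For arbitrary $p,q$, each active move violates the idleness requirement for at most one $j$. Hence the requirement fails with probability at most $2n/s$, and the total error is at most $5n/s+\epsilon/2\le\epsilon$. Lemma 2 and $(\ast)$ bound the range of $\alpha$ independently of the length of the word. ∎

### A.3 Blocks with a Common Reachability Pattern

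Call an unexposed attacker vertex *late* if it can be reached from an exposed vertex, and *early* otherwise. Every attacker route extends to a full path. So, by (T2), the *phases* early, exposed and late can occur along a route only in that order.

In each layer, give the defender's vertices distinct names in $[w]$. Give the attacker's vertices distinct names $(\kappa,i)$ with $i\in[w]$. Here $\kappa$ is the name of the location for an exposed vertex, and the phase for an unexposed one. Each player has at most $n=w(w+2)$ names.

For a segment $I$, let $\rho(I)$ be the pair of relations recording, for each player, which first-layer names are joined to which last-layer names by a route. Then $\rho(II')=\rho(I)\rho(I')$ under composition. These pairs lie in a monoid $\mathcal M$ of size at most $2^{2n^2}$.

For the rest of this subsection, let $I=B_1\cdots B_m$, where every *block* satisfies $\rho(B_j)=e$ and $e^2=e$. A *boundary* is a layer at which a block starts or ends. A *run* is a nonempty sequence of consecutive blocks. Every run has pattern $e$.

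For either player, write $v\to v'$ if $(v,v')$ belongs to its relation in $e$. This relation is transitive. A name $v$ is *recurrent* if $v\to v$. Mutual reachability divides the recurrent names into *classes*, which $\to$ partially orders. A route on a run *stays in* a class if both its ends lie in that class.

All names in an attacker class $C$ have the same phase, and a route staying in $C$ keeps that phase throughout. If $C$ is exposed, (T3) therefore shows that $\lambda(C)$ is contained in a single defender class $F$. In this case we call $C$ and $F$ *linked*.

**Lemma 4.**

*(a) In all but at most $n-1$ blocks, a given route stays in a class.*

*(b) If opposing routes on a run stay in classes $C$ and $F$ and meet, then $C$ and $F$ are linked.*

*(c) Let $J$ be a run ending at boundary $\ell$, let $J'$ be a later run, and let $p$ be a route spanning both. Suppose that on each of $J$ and $J'$, the route $p$ meets an opposing route that stays in class $D$. If $p(\ell)$ is recurrent, its class is linked with $D$.*

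*Proof.* (a) Let $R(v)=\{v\}\cup\{v':v\to v'\}$. If $v\to v'$, then $R(v')\subseteq R(v)$, and equality forces $v,v'$ to lie in one class. The set can shrink at most $n-1$ times.

(b) Let $C$ be the attacker's class. Its route is exposed at the meeting, and hence throughout. The image of this route is a defender route staying in the class $F'$ linked with $C$. Switching routes at the meeting point gives $F\to F'$ and $F'\to F$. Thus $F=F'$.

(c) Suppose $p$ belongs to the attacker. It is exposed at both meetings, and hence between them. The defender can take its route on $J$ to the first meeting, follow $\lambda(p)$ to the second, and finish along its route on $J'$. Thus $D\to\lambda(p(\ell))\to D$, so $\lambda(p(\ell))\in D$.

Suppose instead that $p$ belongs to the defender. As in (b), the two attacker routes are exposed throughout, and their images stay in the class $F$ linked with $D$. Joining these images by $p$ gives $F\to p(\ell)\to F$, so $p(\ell)\in F$. ∎

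**Lemma 5.** *Suppose that every block has a $(K_0(\eta),\eta)$-sparsifier for every $\eta>0$. Then $I$ has a $(K,\epsilon)$-sparsifier, where $K$ is computable from $w,\epsilon,K_0$ and does not depend on $m$.*

*Proof.* Put $\delta=\epsilon/(2n+6)$ and $M=\lceil2n/\delta\rceil$. Choose $N$ with $(1-1/w)^{N-1}\le\delta$. By Lemma 1, every run of at most $2MN$ blocks has a $(k,\delta)$-sparsifier, where

$$k=K_0\bigl(\delta/(2MN)\bigr)^{2MN}.$$

We may therefore assume $m>2MN$.

**Step 1: buffers and cells.** Form consecutive groups of $N$ blocks, leaving fewer than $N$ over. Fix a residue $\theta$ modulo $M$. The groups whose indices are congruent to $\theta$ are *buffers*, and the runs between successive buffers are *cells*. The *core* extends from the start of the first buffer to the end of the last. Each cell has fewer than $MN$ blocks, as do the parts before and after the core.

A route is *tidy* if it stays in a class in every block of every buffer. In each buffer, all its boundary vertices then lie in one class. By Lemma 4(a), a route is untidy for at most $n-1$ values of $\theta$. Steps 2–4 concern tidy routes on the core.

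**Step 2: a tame word.** Form a word $X$ with one letter per cell. The moves are the routes across the cell with recurrent endpoints, and they meet if they meet as routes. Junctions correspond to buffers. A tidy route $p$ gives a plan $\hat p$ by restriction to the cells. Write $W_X$ for the owner's winning indicator on $X$.

The word $X$ is tame. Property (W1) follows from recurrence, and (W2) is Lemma 4(b). For (W3), connect the moves of a plan through the buffers to obtain a route, and apply Lemma 4(c).

Choose a $(k,\delta)$-sparsifier for each cell. Let $\alpha_\bullet,\beta_\bullet$ apply these independently to the moves of plans. We claim that, for any plans $P,Q$ of the owner and rival,

$$\mathbb E\,W_X(\alpha_\bullet P,Q)\ge\mathbb E\,W_X(P,\beta_\bullet Q)-2n\delta. \tag{2}$$

Consider one letter. The maps preserve classes, so the error is zero if the classes at either end are linked. If they are not linked and both moves are idle, the error is zero by (W2). Each of the fewer than $2n$ remaining letters contributes at most $\delta$. Lemma 1 now gives (2).

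Next, keep only those owner moves that lie in the range of their cell's sparsifier. The *profile* of a rival move consists of its entry class, its exit class, and the set of retained owner moves that it meets. Keep one rival move of each profile in each cell. The resulting word $X'$ is tame: idle moves of every class remain, and deleting moves preserves (W2) and (W3).

Number the retained owner moves in each cell, and identify rival moves with their profiles. Then $X'$ has at most $(n^2+1)^k2^{n^22^k}$ distinct letters. By Lemma 3, it has a $(K',\delta)$-sparsifier $(\alpha',\beta')$ with $K'$ independent of $m$.

For a tidy rival route $q$, let $\bar q$ be the plan on $X'$ with the same profiles as $\hat q$. The plans $\bar q$ and $\hat q$ clash with exactly the same owner plans of $X'$.

**Step 3: from plans back to routes.** Given a plan, and prescribed endpoints in its first and last classes, we *lift* it to a route by filling in the buffers. This is possible because any two names in a class are joined across any block.

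The attacker fills each buffer with a fixed route between the required endpoints. The defender draws $z_1,\dots,z_{N-1}$ independently and uniformly from $[w]$, and uses this one sequence in all buffers. In a buffer where its class is $F$, it visits $z_i$ at the $i$-th inner boundary if $z_i\in F$, and a fixed member of $F$ otherwise. It joins successive boundary vertices by fixed routes. A plan with prescribed endpoints thus has at most $w^{N-1}$ lifts.

We claim the following.

> $(\dagger)$ Against a tidy route, a player who lifts a plan has winning probability at least its winning indicator on $X$ minus $\delta$.

If the classes are linked at no junction, Lemma 4(b) excludes meetings in the buffers. The routes then meet exactly when the plans clash. If the classes are linked at some junction, the attacker loses on $X$, so its claim is trivial. For the defender, the attacker's location belongs to $F$ at every inner boundary of that buffer. The probability that $z_i$ differs from this location for all $i$ is $(1-1/w)^{N-1}\le\delta$. This proves $(\dagger)$.

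**Step 4: the maps.** For tidy routes on the core, define

$$\alpha p=\mathrm{lift}(\alpha'\alpha_\bullet\hat p),\qquad\beta q=\mathrm{lift}(\beta_\bullet\beta'\bar q).$$

Each lift uses the endpoints of the original route, and all stages use independent randomness. Apply in turn $(\dagger)$ with the equality of profiles, the sparsifier of $X'$, inequality (2), and $(\dagger)$ for the rival:

$$\begin{aligned}
\mathbb E\,W(\alpha p,q)
&\ge\mathbb E\,W_X(\alpha'\alpha_\bullet\hat p,\ \bar q)-\delta\\
&\ge\mathbb E\,W_X(\alpha_\bullet\hat p,\ \beta'\bar q)-2\delta\\
&\ge\mathbb E\,W_X(\hat p,\ \beta_\bullet\beta'\bar q)-(2n+2)\delta\\
&\ge\mathbb E\,W(p,\beta q)-(2n+3)\delta.
\end{aligned}$$

Send each untidy route to a fixed route with the same endpoints. Use $(k,\delta)$-sparsifiers before and after the core, which adds $2\delta$ to the error. Finally, choose $\theta$ uniformly. For any pair of routes, the probability that one is untidy is at most $2n/M\le\delta$.

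The total error is at most $(2n+6)\delta=\epsilon$. The range of $\alpha$ has size at most $Mk^2w^2(K'w^{N-1}+1)$. ∎

### A.4 Proof of Proposition 1

We use the theorem of Simon [1990], with the bound proved by Kufleitner [2007].

**Factorization Forest Theorem.** *Let $\rho$ be a homomorphism from nonempty words to a finite monoid $\mathcal M$. Every nonempty word has a factorization tree of height at most $3|\mathcal M|$ with the following properties. The leaves are single letters, and each internal node is the concatenation of its children. A node either has two children, or all its children have the same idempotent image under $\rho$.*

Regard a segment as the word of its steps between consecutive layers, and take $\rho$ from Section A.3. We show by induction on $h$ that, for every $\epsilon$, every node of height at most $h$ has a sparsifier with error $\epsilon$ and range bounded by a computable function of $h,w,\epsilon$.

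A single step has at most $w^2$ routes per player, so identity maps suffice at a leaf. At a node with two children, apply Lemma 1 with error $\epsilon/2$ for each child. At any other node, apply Lemma 5. Since $h\le3\cdot2^{2n^2}$ and $n=w(w+2)$, the bound at the root depends only on $w$ and $\epsilon$. ∎

### A.5 Proofs for Section 5

*Proof of Proposition 2.* The game has $m$ rounds. Each round has $m$ shared vertices called *gates*, and any two gates are at least two layers apart. In each round, each player has a private entry lane and a private exit lane, and must cross from the first to the second through one gate. The exit lane leads to the next round's entry lane. The attacker is interdicted if the players use the same gate.

Choosing gates independently and uniformly is Markovian. It makes the payoff $(1-1/m)^m\in[1/4,1/2]$ against every opposing path, so it is optimal for both players.

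A defender with fewer than $m$ paths leaves a gate unused in every round, and concedes payoff $1$. Against an attacker with fewer than $m$ paths, the defender can catch the $i$-th path in round $i$, giving payoff $0$. Neither strategy is $\epsilon$-optimal for $\epsilon<1/4$.

Exposing only the gates gives (T1) and (T3). Alternatively, expose every attacker vertex but the source, and add the attacker's lanes to the defender's graph as isolated vertices. This gives (T1) and (T2), with width at most $5$. ∎

*Proof of Proposition 3.* Let $b=\lceil d/\epsilon\rceil$. List the strings $z\in[b]^d$ lexicographically. After the source, give each string a *slot* of $d$ layers $(z,1),\dots,(z,d)$. In each layer, the defender has vertices $\mathsf{ready}_j,\mathsf{on}_j,\mathsf{done}_j$ for $j\in[d]$.

The attacker chooses exactly one slot $z$. It is located at $\mathsf{on}_j$ in layer $(z,j)$ for each $j$, and is unexposed before and after the slot. This takes at most three vertices per layer.

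The defender starts at any $\mathsf{ready}_j$ or $\mathsf{on}_j$. Inside a slot it keeps its vertex, except that it may move from $\mathsf{on}_j$ in layer $(z,j)$ to $\mathsf{on}_{j+1}$ in layer $(z,j+1)$. Hence the game is traceable. Between consecutive slots whose strings first differ in coordinate $i$, a defender with index $j$ moves as follows.

- If $j<i$, it keeps its vertex.
- If $j=i$, it goes from $\mathsf{ready}_j$ to $\mathsf{ready}_j$ or $\mathsf{on}_j$, and otherwise to $\mathsf{done}_j$.
- If $j>i$, it goes to $\mathsf{ready}_j$ or $\mathsf{on}_j$.

The index never decreases. So, for each $j$ and each prefix $z_{<j}$, a defender path visits $\mathsf{on}_j$ for at most one value of $z_j$. A uniformly random slot is therefore caught with probability at most $d/b\le\epsilon$. It follows that an $\epsilon$-optimal random slot $Z$ is caught with probability at most $2\epsilon$ by every path.

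For any $j$ and any function $g:[b]^{j-1}\to[b]$, some path of constant index $j$ catches all slots with $z_j=g(z_{<j})$. Thus

$$\mathbb E\max_c\Pr[Z_j=c\mid Z_{<j}]\le2\epsilon.$$

The entropy of a distribution is at least minus the logarithm of its largest probability. Jensen's inequality therefore gives $H(Z_j\mid Z_{<j})\ge\log(1/(2\epsilon))$. Summing over $j$ gives $H(Z)\ge d\log(1/(2\epsilon))$, so $Z$ takes at least $(2\epsilon)^{-d}$ values. ∎

*Proof of Proposition 4.* (i) We adapt the satisfiability reductions of Zhang et al. [2017] and Černý et al. [2024]. Consider CNF formulas with three distinct variables per clause. It is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most a $7/8+1/100$ fraction of the clauses [Håstad, 2001].

Given such a formula with $m$ variables, make $100m$ copies of each clause. After the source, use one layer per variable. The defender has a vertex for each of that variable's two literals, and a private vertex for each clause copy. Its consecutive layers are completely joined.

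The attacker has a separate lane for each clause copy. In each layer, the lane is located at the literal of that variable occurring in the clause, or at the copy's private vertex if there is none. The game is traceable.

A satisfying assignment meets every lane, so the value is $0$. In the other case, a defender path meets at most a $7/8+1/100$ fraction of the lanes at literals, and at most $m$ lanes at private vertices. A uniformly random lane survives with probability at least $1/8-2/100>1/10$.

(ii) Given sets $T_1,\dots,T_d\subseteq[m]$, it is NP-hard to decide whether some $S\subseteq[m]$ contains exactly half of every $T_i$ [Charikar et al., 2011]. We may assume that each $|T_i|$ is even and that the sets cover $[m]$.

Let $\pi_i$ be the $i$-th prime. Gadget $H_i$ has $\pi_i-1$ layers with vertices $0,1,2$. Between consecutive layers it has the edge $0\to0$ and all edges from $\{1,2\}$ to $\{1,2\}$. Capture occurs at a shared vertex.

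If both players use $\{1,2\}$, either can fix the survival probability at $2^{1-\pi_i}$ by moving uniformly. The gadget therefore has the same value as the matrix game

$$\begin{pmatrix}0&1\\1&2^{1-\pi_i}\end{pmatrix},\qquad\text{namely}\quad q_i=\frac{2^{\pi_i-1}}{2^{\pi_i}-1}.$$

Stage $j\in[m]$ consists of the gadgets $H_i$ with $j\in T_i$, in series. A *track* consists of all the stages in series, with consecutive gadgets completely joined. Attach two parallel tracks to an unexposed source. The attacker must keep to one track, while the defender may change tracks between stages. This game is traceable, has width $6$, and has polynomial size.

Put $v(S)=\prod_iq_i^{|S\cap T_i|}$. We claim that the value is

$$\min_{S\subseteq[m]}\frac{v(S)+v([m]\setminus S)}2.$$

Let both players use independent optimal strategies in the gadgets. The attacker secures at least this amount by choosing its track uniformly. The defender concedes at most this amount by taking a minimizing $S$, spending the stages in $S$ on a uniformly chosen track, and spending the rest on the other track.

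By the inequality of arithmetic and geometric means, the value is at least $\prod_iq_i^{|T_i|/2}$. Equality holds exactly when $v(S)=v([m]\setminus S)$ for some $S$. The numbers $2^{\pi_i}-1$ are odd, greater than one and pairwise coprime. So this happens exactly when some $S$ halves every $T_i$. ∎
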